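# A Short Proof of the Anytime Guarantees for Discriminant Pattern Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm `RefineAndMine` of Belfodil, Belfodil and Kaytoue explores a growing chain of complete sub-lattices of a pattern space. Its main theorem bounds the quality lost by stopping early, for any measure that increases with the true positive rate and decreases with the false positive rate. We give a short, self-contained proof. It treats the exhaustive search as one more refinement step, so that a single monotonicity argument shows both that the gap between the upper estimate and the best quality found bounds the loss, and that this gap never grows. The original accuracy and specificity bounds follow in full generality. The additional claims that these two bounds never grow are false as printed, which we show with six objects. For the printed accuracy bound, we prove the claim under a necessary and sufficient condition on the measure, satisfied by WRAcc and informedness. For specificity, we give a non-increasing bound that is valid once the cores of the mined patterns are also output.

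**Keywords:** Subgroup discovery, Anytime algorithms, Complete lattices

## 1 Introduction

Subgroup discovery [12] looks for descriptions that single out one class of a labeled dataset. With numerical attributes, the number of candidate descriptions is very large. Exact methods rely on pruning [7], while anytime methods such as Monte Carlo tree search [3] return solutions that improve with the budget. `RefineAndMine` [1,2] is an anytime method that also reports two error bounds. The first concerns *accuracy*, the quality still missing from the best pattern found. The second concerns *specificity*, the distance from any relevant extent to the output. We refer throughout to the version with appendices [2], where these are Theorems 1 and 2.

The only earlier proof of the accuracy theorem that we know is the one in [2]. It starts from a theorem of Denecke and Wismath [4] on closure and kernel operators. It then uses two propositions, three lemmas, and facts on projected pattern structures and relevance. Validity and monotonicity of the bound are treated separately.

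Our proof needs only the definitions of meet and join. We regard each pattern of the current sub-lattice as a yes/no test. A refinement adds tests, so fewer patterns can be confused with a given one. It also adds endpoints, so these patterns can be enclosed more tightly. When the sub-lattice is the whole space, the enclosure is a single point. Validity of the bound is therefore the last instance of its monotonicity.

The bounds, the core operator and the chain of inclusions in Proposition 1 are due to [2]; our contribution is their derivation, together with the corrections below. Several ideas are older. Grouping elements that no available test separates is Pawlak's indiscernibility [10]. Deducing an enclosure from monotonicity under inclusion and exactness on points is the principle of Moore's interval analysis [9]. Lampert et al. [8] bound a family of rectangles by counting positive contributions in the largest and negative ones in the smallest. Closure on the positives comes from Garriga et al. [6].

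One part of the original statements cannot be proved, because it is false. Theorem 1 of [2] displays a *maximum of differences* and asserts that it never increases. The argument given there concerns a *difference of maxima*, which is also the gap shown in the experiments. We prove that the latter is a valid, non-increasing bound for every discriminant measure, and that it is never larger than the displayed one. We also determine for which measures the displayed one is monotone. The monotonicity claim in Theorem 2 of [2] needs a correction as well.

Sec. 2 fixes the notation and Sec. 3 states the guarantees. Sec. 4 gives the counterexamples and Sec. 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

**Input.** A finite set $\mathcal G$ of objects is split into non-empty sets $\mathcal G^+$ and $\mathcal G^-$ of positives and negatives. Patterns form a complete lattice $(\mathcal D,\sqsubseteq)$, possibly infinite, and $\delta:\mathcal G\to\mathcal D$ describes the objects [5]. We read $c\sqsubseteq d$ as "$c$ is below $d$". For interval patterns, it means that the box $c$ contains the box $d$. Put

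$$ext(d)=\{g\in\mathcal G\mid d\sqsubseteq\delta(g)\},\qquad int(A)=\sqcap\{\delta(g)\mid g\in A\},$$

and $ext^\pm(d)=ext(d)\cap\mathcal G^\pm$. The map $ext$ reverses order, and by the definition of a meet,

$$A\subseteq ext(d)\iff d\sqsubseteq int(A).\tag{1}$$

**Quality measures.** Let $tpr(d)=|ext^+(d)|/|\mathcal G^+|$ and $fpr(d)=|ext^-(d)|/|\mathcal G^-|$. A measure $\phi(d)=\phi^*(tpr(d),fpr(d))$ is *discriminant* if $\phi^*:[0,1]^2\to\mathbb R$ is non-decreasing in its first argument and non-increasing in its second. Since $\phi$ depends only on extents, we also apply it to extents. There are finitely many extents, so all maxima below exist.

**Sub-lattices and cores.** Let $\mathcal D_1\subseteq\mathcal D_2\subseteq\cdots\subseteq\mathcal D$ be complete sub-lattices, that is, subsets closed under arbitrary meets and joins of $\mathcal D$, including the empty ones. In `RefineAndMine` they come from successive discretizations. We add a last term

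$$\mathcal D_\infty=\mathcal D,$$

without assuming that the chain reaches it. For $d\in\mathcal D$, let $\overline{\psi_i}(d)$ be the greatest element of $\mathcal D_i$ below $d$, and $\underline{\psi_i}(d)$ the least element of $\mathcal D_i$ above $d$. They exist because $\mathcal D_i$ is closed under joins and meets. As in [2], the *core* of $c\in\mathcal D_i$ is

$$core_i(c)=\underline{\psi_i}\Big(\bigsqcup\{x\in\mathcal D\mid\overline{\psi_i}(x)=c\}\Big).$$

In words, it is the least element of $\mathcal D_i$ above every $x$ with $\overline{\psi_i}(x)=c$.

**Output.** Let $int_i=\overline{\psi_i}\circ int$. The patterns mined at step $i$, called *closed on the positives*, and their extents are

$$\mathcal C_i=\{int_i(P)\mid P\subseteq\mathcal G^+\},\qquad\mathcal S_i=\{ext(c)\mid c\in\mathcal C_i\}.$$

The set $\mathcal C_i$ is written $int_i[\wp(\mathcal G^+)]$ or $int_i[\mathcal S_i]$ in [2]. We also put $core_i^+(c)=int_i(ext^+(core_i(c)))$, which belongs to $\mathcal C_i$.

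**Error metrics.** A pattern is *closed* if it equals $int(A)$ for some $A\subseteq\mathcal G$. A closed pattern $d$ is *relevant* if no other closed pattern $c$ satisfies both $ext^+(c)\supseteq ext^+(d)$ and $ext^-(c)\subseteq ext^-(d)$. Let $\mathcal R$ be the set of extents of relevant patterns. For a non-empty family $\mathcal S$ of extents, the metrics bounded in [2] are

$$accuracy_\phi(\mathcal S)=\max_{A\in\mathcal R}\phi(A)-\max_{B\in\mathcal S}\phi(B),\qquad specificity(\mathcal S)=\max_{A\in\mathcal R}\min_{B\in\mathcal S}\frac{|A\,\Delta\,B|}{|\mathcal G|}.$$

## 3 Anytime Guarantees from Nested Enclosures

### 3.1 Enclosing a pattern along the chain

The set $\mathcal C_i$ changes with $i$, but it is always indexed by the subsets of $\mathcal G^+$. We fix one subset and follow it through the refinements.

**Proposition 1.** *For $P\subseteq\mathcal G^+$, write $c_i=int_i(P)$ and $k_i=core_i(c_i)$. Whenever $i\le j\le\infty$,*

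$$c_i\sqsubseteq c_j\sqsubseteq int(P)\sqsubseteq k_j\sqsubseteq k_i,$$

*and $c_\infty=k_\infty=int(P)$.*

### 3.2 Bounding the two metrics

Define the best quality found, the upper estimate, and the accuracy bound displayed in [2]:

$$L_i=\max_{c\in\mathcal C_i}\phi(c),\qquad U_i=\max_{c\in\mathcal C_i}\phi^*\big(tpr(c),fpr(core_i(c))\big),$$

$$E_i=\max_{c\in\mathcal C_i}\Big[\phi^*\big(tpr(c),fpr(core_i(c))\big)-\phi(c)\Big].$$

**Theorem 1.** *Let $\phi$ be a discriminant measure.*

*(a) At every step,*

$$L_i\le L_{i+1}\le\max_{d\in\mathcal D}\phi(d)\le U_{i+1}\le U_i.$$

*In particular, $U_i-L_i$ never increases. Moreover,*

$$accuracy_\phi(\mathcal S_i)\le U_i-L_i\le E_i.$$

*(b) We also have $E_{i+1}\le E_i$ if, for all rational $0<s\le t\le1$ and $0\le f'\le f\le1$,*

$$\phi^*(s,f')-\phi^*(s,f)\le\phi^*(t,f')-\phi^*(t,f).\tag{2}$$

Condition (2) is the usual property of decreasing differences [11]. It holds with equality for WRAcc and informedness, the two examples of discriminant measures in [2], since both are positive multiples of $tpr-fpr$.

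For specificity, define

$$V_i^+=\max_{c\in\mathcal C_i}\frac{|ext(c)|-|ext(core_i^+(c))|}{2|\mathcal G|},\qquad V_i=\max_{c\in\mathcal C_i}\frac{|ext(c)|-|ext(core_i(c))|}{2|\mathcal G|}.$$

The bound displayed in [2] is $V_i^+$.

**Theorem 2.** *At every step:*

*(a) $specificity(\mathcal S_i)\le V_i^+$.*

*(b) $V_{i+1}\le V_i\le V_i^+$, and $specificity(\mathcal S_i')\le V_i$ for the enlarged output $\mathcal S_i'=\mathcal S_i\cup\{ext(core_i(c))\mid c\in\mathcal C_i\}$.*

## 4 Limits of Monotonicity

We show that $E_i$ and $V_i^+$ can increase, even for interval patterns on one attribute. Take six objects with values $1,\dots,6$, the odd ones being positive. Cut the line at $2,\dots,6$, so that each cell holds one object. We identify $\mathcal D$ with the intervals of $\{1,\dots,6\}$, including $\emptyset$, ordered by reverse inclusion, and $\delta(g)$ with $\{g\}$. We write $345$ for $\{3,4,5\}$.

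A partition into consecutive blocks gives the sub-lattice of intervals that are unions of blocks. To compute the core of $c$, intersect all intervals that meet exactly the blocks of $c$, and keep the blocks contained in this intersection.

**The displayed accuracy bound can increase.** Use the Laplace estimate $\phi=(p+1)/(p+n+2)$, where $p=3\,tpr$ and $n=3\,fpr$ count the covered positives and negatives. It is strictly increasing in $p$ and strictly decreasing in $n$. Let $\mathcal D_1$ have blocks $123\,|\,4\,|\,5\,|\,6$. The whole of $\mathcal C_1$ is listed below.

| $c$ | $core_1(c)$ | term in $E_1$ |
|---|---|---|
| $\emptyset$ | $\emptyset$ | $0$ |
| $5$ | $5$ | $0$ |
| $123$ | $\emptyset$ | $3/4-3/5=3/20$ |
| $12345$ | $45$ | $4/6-4/7=2/21$ |

Thus $E_1=3/20$. Let $\mathcal D_2$ have blocks $12\,|\,3\,|\,4\,|\,5\,|\,6$. The pattern $12$ belongs to $\mathcal C_2$ and its core is empty. Hence $E_2\ge2/3-2/4=1/6>E_1$.

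**The displayed specificity bound can increase.** Now let $\mathcal D_1$ have blocks $12\,|\,34\,|\,56$. For $c=123456\in\mathcal C_1$, we have $core_1(c)=core_1^+(c)=34$. Every other pattern of $\mathcal D_1$ covers at most four objects, so $V_1^+=4/12$. Let $\mathcal D_2$ have blocks $12\,|\,3\,|\,4\,|\,56$. The same $c$ lies in $\mathcal C_2$ and still has core $34$, but $core_2^+(c)=3$. Hence $V_2^+\ge5/12>V_1^+$.

**The condition on the measure is exact.** In the general lattice setting, the hypothesis of Theorem 1(b) cannot be weakened.

**Proposition 2.** *Fix a function $\phi^*$ that is non-decreasing in its first argument, non-increasing in its second, and violates (2). Then $E_2>E_1$ for some dataset and some complete sub-lattices $\mathcal D_1\subseteq\mathcal D_2$ of a six-element chain.*

## 5 Discussion and Conclusion

The accuracy guarantee reduces to two monotone sequences, $L_i$ and $U_i$, which coincide at the added step $i=\infty$. The proof uses no composition identities for the approximation maps, no preservation of meets by $\overline{\psi_i}$, and no relevance theory. Relevance enters only through one line in the proof of the specificity bound.

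The counterexamples do not affect the validity of the bounds reported by `RefineAndMine`. They only indicate what to report when a non-increasing guarantee is wanted. For accuracy, $U_i-L_i$ serves for every discriminant measure. For specificity, one can output the cores and report $V_i$. Alternatively, one can keep all earlier outputs and report $\min_{j\le i}V_j^+$, since enlarging the output cannot increase the specificity metric.

## References

1. Belfodil, A., Belfodil, A., Kaytoue, M.: Anytime subgroup discovery in numerical domains with guarantees. In: ECML PKDD (2018)
2. Belfodil, A., Belfodil, A., Kaytoue, M.: Anytime pattern mining in numerical datasets with guarantees. Version of [1] with appendices; see also the technical report hal-01874949
3. Bosc, G., Boulicaut, J.F., Raïssi, C., Kaytoue, M.: Anytime discovery of a diverse set of patterns with Monte Carlo tree search. Data Min. Knowl. Discov. 32, 604–650 (2018)
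4. Denecke, K., Wismath, S.L.: Galois connections and complete sublattices. In: Galois Connections and Applications, pp. 211–229. Springer (2004)
5. Ganter, B., Kuznetsov, S.O.: Pattern structures and their projections. In: ICCS, LNCS 2120, pp. 129–142 (2001)
6. Garriga, G.C., Kralj, P., Lavrač, N.: Closed sets for labeled data. J. Mach. Learn. Res. 9, 559–580 (2008)
7. Grosskreutz, H., Rüping, S.: On subgroup discovery in numerical domains. Data Min. Knowl. Discov. 19 (2009)
8. Lampert, C.H., Blaschko, M.B., Hofmann, T.: Beyond sliding windows: Object localization by efficient subwindow search. In: CVPR (2008)
9. Moore, R.E.: Interval Analysis. Prentice-Hall (1966)
10. Pawlak, Z.: Rough sets. Int. J. Comput. Inf. Sci. 11(5), 341–356 (1982)
11. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. 26(2), 305–321 (1978)
12. Wrobel, S.: An algorithm for multi-relational discovery of subgroups. In: PKDD, pp. 78–87 (1997)

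## A Appendix - Proofs

In A.1–A.3, $c_i$ and $k_i$ are the patterns attached to a set $P\subseteq\mathcal G^+$ in Proposition 1.

### A.1 Proof of Proposition 1

*Proof.* Let $d=int(P)$ and $X_i=\{x\in\mathcal D\mid\overline{\psi_i}(x)=\overline{\psi_i}(d)\}$. Two patterns have the same greatest element of $\mathcal D_i$ below them exactly when they have the same elements of $\mathcal D_i$ below them. So

$$X_i=\{x\in\mathcal D\mid\forall e\in\mathcal D_i:\ e\sqsubseteq x\iff e\sqsubseteq d\}.$$

Since $\mathcal D_i\subseteq\mathcal D_j$, this gives $d\in X_j\subseteq X_i$.

Thus $k_i$ is an element of $\mathcal D_j$ above all of $X_j$, and $k_j$ is the least such element. Likewise, $c_i$ is an element of $\mathcal D_j$ below $d$, and $c_j$ is the greatest such element. Hence $c_i\sqsubseteq c_j\sqsubseteq d\sqsubseteq k_j\sqsubseteq k_i$.

Finally, $\overline{\psi_\infty}$ is the identity, so $X_\infty=\{d\}$ and $c_\infty=k_\infty=d$. ∎

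### A.2 Proof of Theorem 1

*Proof of (a).* We have $U_i=\max_P\phi^*(tpr(c_i),fpr(k_i))$. By Proposition 1, as $i$ grows, $ext(c_i)$ shrinks and $ext(k_i)$ grows. So each term is non-increasing, and so is $U_i$, up to and including $i=\infty$.

Next, take $e\in\mathcal D_i$ and $P=ext^+(e)$. By (1), $e\sqsubseteq int(P)$. The definition of $c_i$ then gives $e\sqsubseteq c_i\sqsubseteq int(P)$, whence

$$ext^+(e)\subseteq ext\big(int_i(ext^+(e))\big)\subseteq ext(e).\tag{3}$$

So $c_i$ keeps the positives of $e$ and adds no negative, and $\phi(c_i)\ge\phi(e)$. Therefore $L_i=\max_{e\in\mathcal D_i}\phi(e)$, which is non-decreasing up to and including $i=\infty$.

Since $c_\infty=k_\infty$ for every $P$, the two sequences meet:

$$L_i\le L_{i+1}\le L_\infty=\max_{d\in\mathcal D}\phi(d)=U_\infty\le U_{i+1}\le U_i.$$

In particular, $accuracy_\phi(\mathcal S_i)\le U_i-L_i$. If $c\in\mathcal C_i$ attains $U_i$, then $U_i-L_i\le U_i-\phi(c)\le E_i$. ∎

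*Proof of (b).* We compare the terms of $E_{i+1}$ and $E_i$ indexed by the same $P$. If $P=\emptyset$, then $c_j=k_j=\top$ for all $j$, and both terms vanish. Otherwise, put $s=tpr(c_{i+1})$ and $t=tpr(c_i)$. Proposition 1 and (1) give $0<s\le t$ and

$$fpr(k_i)\le fpr(k_{i+1})\le fpr(c_{i+1})\le fpr(c_i).$$

Applying (2), and then monotonicity in the second argument, we obtain

$$\begin{aligned}\phi^*(s,fpr(k_{i+1}))-\phi^*(s,fpr(c_{i+1}))&\le\phi^*(t,fpr(k_{i+1}))-\phi^*(t,fpr(c_{i+1}))\\&\le\phi^*(t,fpr(k_i))-\phi^*(t,fpr(c_i)).\end{aligned}$$

Taking the maximum over $P$ gives $E_{i+1}\le E_i$. ∎

### A.3 Proof of Theorem 2

*Proof.* For every $P$, (3) with $e=k_i$ and Proposition 1 give

$$ext(core_i^+(c_i))\subseteq ext(k_i)\subseteq ext(int(P))\subseteq ext(c_i).\tag{4}$$

The first inclusion shows $V_i\le V_i^+$. By Proposition 1, $|ext(c_i)|-|ext(k_i)|$ is non-increasing in $i$, so $V_{i+1}\le V_i$.

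Let $A=ext(d)$ with $d$ relevant, and take $P=ext^+(d)$. By (3) at $i=\infty$, the closed pattern $int(P)$ keeps the positives of $d$ and adds no negative. Relevance forces $d=int(P)$, so $A$ is the third set in (4).

We finish with the halving argument of [2]. If $B\subseteq A\subseteq B'$, then

$$|A\,\Delta\,B|+|A\,\Delta\,B'|=|B'|-|B|,$$

so one of the two distances is at most $(|B'|-|B|)/2$. Take $B'=ext(c_i)\in\mathcal S_i$. The choice $B=ext(core_i^+(c_i))\in\mathcal S_i$ proves (a). The choice $B=ext(k_i)\in\mathcal S_i'$ completes (b). ∎

### A.4 Proof of Proposition 2

*Proof.* Let $s,t,f',f$ violate (2), and let $N$ be a common denominator of these numbers. Take the chain

$$\bot\sqsubset a\sqsubset b\sqsubset x\sqsubset k\sqsubset\top,$$

with $\mathcal D_1=\{\bot,a,k,\top\}$ and $\mathcal D_2=\mathcal D_1\cup\{b\}$. Both are complete sub-lattices. Let $\delta$ place $N$ positives and $N$ negatives as follows.

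| | $\bot$ | $a$ | $b$ | $x$ | $k$ |
|---|---|---|---|---|---|
| positives | $(1-t)N$ | $(t-s)N$ | $0$ | $sN$ | $0$ |
| negatives | $(1-f)N$ | $0$ | $(f-f')N$ | $0$ | $f'N$ |

Then $(tpr,fpr)$ equals $(t,f)$ at $a$ and $(s,f)$ at $b$, while $fpr(k)=f'$. The set $P$ of positives placed at $x$ is non-empty. It satisfies $int_1(P)=a$ and $int_2(P)=b$, so $a\in\mathcal C_1$ and $b\in\mathcal C_2$.

The preimage of $a$ under $\overline{\psi_1}$ is $\{a,b,x\}$, and that of $b$ under $\overline{\psi_2}$ is $\{b,x\}$. Hence $core_1(a)=core_2(b)=k$. Every other element of $\mathcal D_1$ is its own core at step 1, and so contributes at most $0$ to $E_1$. Therefore

$$E_1=\phi^*(t,f')-\phi^*(t,f)<\phi^*(s,f')-\phi^*(s,f)\le E_2.$$

∎
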